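# A sharp limit on *F* measure maximization via adaptively weighted maximum likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract** Dimitroff et al. (2015) maximize the expected $F_\beta$ measure of a binary maximum entropy model by gradient steps on a log-likelihood with adaptive instance-wise weights. We determine the exact worst case of their algorithm when the model is well specified and the algorithm starts at the true parameters. If the optimal $F_1$ measure is $f$, the limit reached with a small constant learning rate is at least $f^2$. With two features and an intercept it can be arbitrarily close to $f^2$, although thresholding the initial model gives $f$. We find the corresponding bound for every $\beta\in(0,1)$. It cannot be improved by other learning rates, momentum, fixed targets or a bounded number of small inner steps. For the basic algorithm, whitening the features does not improve it either. The examples come from a general construction: on any finite data set, one redundant feature can steer the algorithm arbitrarily close to any prescribed stochastic classifier that is better than the initial one. Exact refits do help on well specified data. For fixed $\beta$ and $f$, a burn-in of $r$ refits leaves a worst-case gap of order exactly $1/r$.

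## 1 Introduction and related work

The $F_\beta$ measure combines the precision $P$ and the recall $R$ of a binary classifier into one number,

$$F_\beta=\big(\beta/P+(1-\beta)/R\big)^{-1}.$$

Throughout this article $0<\beta<1$. A maximum entropy model can be adapted to this measure by moving its acceptance threshold, or by training it further on the smooth expected $F_\beta$ measure.

Dimitroff et al. (2015) showed that the second approach can be carried out by gradient steps on a weighted log-likelihood whose weights are updated after every step. Their analysis is local. In their Sect. 6 they ask whether several steps per weight update, or weights computed from a fixed target value, help to find the global maximum. In their Sect. 9 they state that their approach cannot do worse than thresholding on the training set.

We study these questions in a very favorable situation: the model is exactly right, and the algorithm starts at the maximum likelihood fit, which is then the truth. Thresholding is optimal here; let $f$ be its $F_1$ measure. Our main statement is that the worst-case limit of the instance-wise algorithm is exactly $f^2$. For example, training can replace an optimal classifier with $F_1=0.6$ by one with $F_1$ arbitrarily close to $0.36$, while improving its own objective at every step. Hence the comparison with thresholding does not hold for the output of the algorithm. Neither targeting nor a bounded number of small inner steps repairs this. Solving the weighted problems exactly does, and we determine the order of the number of solutions needed.

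The main tool is an exact identity. A single additional feature can be distributed so that increasing its coefficient moves the average predictions along a straight line to any prescribed destination.

Sections 2 and 3 fix the model and the algorithms. Section 4 contains the general construction, and Sect. 5 the sharp bound. Section 6 treats whitened features and Sect. 7 exact refits. Sections 8 and 9 discuss the scope of the results.

**Related work** Training on the expected $F$ measure goes back to Jansche (2005), and it is well known that this objective is not concave. The optimal threshold, and the linearization (1) below, are known from Zhao et al. (2013), Koyejo et al. (2014) and Parambath et al. (2014).

The closest negative results concern softmax policy gradient with linear features, of which ascent on expected accuracy is an instance. Mei et al. (2023) and Lin et al. (2025) give conditions for its global convergence on bandits. Lin et al. also give examples with linearly realizable rewards where, from a suitably chosen starting point, it fails for every learning rate. Thus the possibility of a suboptimal limit is known. Our construction allows the original data, the starting point and the destination to be prescribed. This is what gives failure from the true model, and the exact size of the loss.

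The guarantee $f^2$ is an elementary analogue of the inequality of Cover and Hart (1967). Our contribution is that training to the limit need not improve on it. We also use two ideas from the study of separable logistic regression (Soudry et al. 2018; Ji and Telgarsky 2019): the points of smallest margin eventually dominate the gradient, and the logarithm of the loss decreases in proportion to the distance travelled.

Exact refitting is a form of reward-weighted regression (Dayan and Hinton 1997). Štrupl et al. (2022) prove its global convergence without function approximation; see Brun and Sun (2026) and Wang et al. (2026) for recent convergence results on related schemes. For the $F$ measure the rewards change from one refit to the next. We handle this with a relative entropy potential of the kind used for natural policy gradient by Agarwal et al. (2021).

## 2 The maximum entropy model and the expected F-measure

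A *data set* is a finitely supported distribution of pairs $(x,y)\in\mathbb R^N\times\{0,1\}$. A training set with repetitions is the case of rational probabilities. We write

$$\eta(x)=\mathbb P(y=1\mid x),\qquad \pi=\mathbb E\eta,$$

and assume $\pi>0$. The binary maximum entropy model is $q_\lambda(x)=\sigma(\lambda\cdot x)$, where $\sigma(v)=1/(1+e^{-v})$. A data set is *well specified* if one coordinate of $x$ is the constant 1 and $\eta=q_{\lambda^*}$ for some $\lambda^*$. In that case $\lambda^*$ maximizes the likelihood.

A classifier is a function $h$ with values in $[0,1]$, the probability of accepting $x$. Its $F_\beta$ measure is

$$F(h)=\frac{\mathbb E[\eta h]}{Z(h)},\qquad Z(h)=\beta\,\mathbb Eh+(1-\beta)\pi\in[(1-\beta)\pi,1].$$

The *expected* $F_\beta$ measure of the model is $F(q_\lambda)$. Its *true* $F_\beta$ measure is $F(h_\lambda)$, where $h_\lambda=\mathbb 1\{\lambda\cdot x>0\}$. The function $F$ is Lipschitz in $h$, and on a segment it stays between its values at the endpoints.

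For every number $f$,

$$\mathbb E[(\eta-\beta f)h]-(1-\beta)f\pi=(F(h)-f)\,Z(h).\tag{1}$$

Consequently, the optimum $F^*$ over all classifiers equals $f$ if and only if

$$\mathbb E(\eta-\beta f)_+=(1-\beta)f\pi,\tag{2}$$

and it is attained by $\mathbb 1\{\eta>\beta f\}$. On well specified data, thresholding the maximum likelihood model therefore attains $F^*$.

## 3 The algorithm and its variants

Given the current model $q$ and a *threshold* $t\in(0,1)$, the instance-wise weights of Dimitroff et al. are $q(x)(1-t)/t$ for a positive example and $1-q(x)$ for a negative one. The weighted log-likelihood is

$$l^W(\lambda)=\frac1t\,\mathbb E\big[(1-t)\eta q\log q_\lambda+t(1-\eta)(1-q)\log(1-q_\lambda)\big].\tag{3}$$

Its gradient at the current parameters is $\nabla G_t/t$, where

$$G_t(\lambda)=\mathbb E[(\eta-t)q_\lambda].$$

Their instance-wise algorithm, which we call Algorithm 1, is therefore

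$$\lambda_{n+1}=\lambda_n+\frac{\alpha_n}{t_n}\nabla G_{t_n}(\lambda_n),\qquad t_n=\beta F(q_{\lambda_n}),\tag{4}$$

with learning rates $\alpha_n>0$. The next definition covers many variants at once.

**Definition** Let $0<\delta\le1$ and let $I\subset[0,1]$ be a closed interval. A finite or infinite sequence $(\lambda_n)$ is a *$(\delta,I)$-run* if every step $\lambda_{n+1}-\lambda_n$ is a nonnegative combination of vectors $d$, each of which satisfies

$$d\cdot g\ge\delta|d||g|\quad\text{for some } g=\nabla G_t(\lambda_j),\ \ j\le n,\ t\in I.$$

With $I=[0,\beta]$ this includes the following methods.

1. Algorithm 1 with arbitrary learning rates, line search or heavy-ball momentum. Here $\delta=1$.
2. The same methods when the expected $F_\beta$ in the weights is replaced by the true $F_\beta$, or by any target in $(0,1]$.
3. Positive definite preconditioning with condition number at most $1/\delta$.
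4. Up to $k$ gradient steps on (3) per weight update, with a common step size $\alpha$ that is at most the inverse Lipschitz constant of $\nabla l^W$. Here $\delta=1/(2k)$.

To verify the last item, let $g$ be the first gradient of $l^W$ and $d$ the total displacement. The first step increases $l^W$ by at least $\alpha|g|^2/2$, and later steps do not decrease it. Concavity gives $d\cdot g\ge\alpha|g|^2/2$. Each step multiplies the gradient by a symmetric matrix with eigenvalues in $[0,1]$, so $|d|\le k\alpha|g|$. Hence $d\cdot g\ge|d||g|/(2k)$.

## 4 Steering the ascent via a redundant feature

We call an additional feature $\xi$ *redundant* if it takes finitely many values and is conditionally independent of $y$ given $x$. Adding it changes neither $\eta$ nor $F^*$. Well specified data remain well specified, with true coefficient zero on $\xi$. A classifier $g(x,\xi)$ has the same $F_\beta$ measure as its average $\mathbb E[g\mid x]$. We write $\theta$ for the parameters of the extended model.

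We begin with an ideal feature that takes infinitely many values. Fix scores $s(x)$, put $q=\sigma(s)$, and let $h$ be any classifier. For each $x$ in the support take positive random variables $V_x^+$ and $V_x^-$, all independent, with

$$\mathbb P(V_x^+\le v)=\frac{\sigma(s(x)+v)-q(x)}{1-q(x)},\qquad 
\mathbb P(V_x^-\le v)=\frac{q(x)-\sigma(s(x)-v)}{q(x)}.$$

Let $W$ be the product of all these variables, and put $H(c)=\mathbb P(W\le c)$. The quotient $V_x^+/W$ involves only the other factors, so it is independent of $V_x^+$. Therefore, for $c\ge0$,

$$\mathbb E\,\sigma\big(s(x)+cV_x^+/W\big)=q(x)+(1-q(x))\,\mathbb P\big(V_x^+\le cV_x^+/W\big)=q(x)+(1-q(x))H(c).$$

In the same way, $\mathbb E\,\sigma(s(x)-cV_x^-/W)=q(x)-q(x)H(c)$. Given $x$, let $\zeta=V_x^+/W$ with probability $h(x)$, and $\zeta=-V_x^-/W$ otherwise. Averaging the two formulas proves the following.

**Proposition 1** *The variable $\zeta$ is finite and nonzero, $\mathbb P(\zeta>0\mid x)=h(x)$, and for all $c\ge0$*

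$$\mathbb E[\sigma(s(x)+c\zeta)\mid x]=(1-H(c))\,q(x)+H(c)\,h(x).\tag{5}$$

We now force every run to follow this line.

**Proposition 2** *Take any data set and any parameters $\lambda_0$, and put $q=q_{\lambda_0}$. Let the classifier $h$ and the closed interval $I\subset[0,1]$ satisfy*

$$\mathbb E[(\eta-t)(h-q)]>0\ \text{ for all }t\in I,\qquad \max_x\eta(x)>\max I.\tag{6}$$

*For all $\varepsilon,\delta\in(0,1]$ there is a redundant feature $\xi$, with $|\mathbb P(\xi>0\mid x)-h(x)|\le\varepsilon$ for all $x$, such that every $(\delta,I)$-run from $\theta_0=(\lambda_0,0)$ has the following properties.*

*(a) For every $n$, the function $\mathbb E[q_{\theta_n}\mid x]$ is uniformly within $\varepsilon$ of a point on the segment from $q$ to $h$.*

*(b) If $|\theta_n-\theta_0|\ge\varepsilon$, then $h_{\theta_n}=\mathbb 1\{\xi>0\}$.*

*(c) If the run is given by (4), with all $t_n\in I$ and $\sum\alpha_n=\infty$, then $|\theta_n|\to\infty$.*

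*These conclusions persist if $\theta_0$ is only sufficiently close to $(\lambda_0,0)$, and the run is computed from a sufficiently close distribution with the same support.*

*Idea of the proof:* By (5) and (6), each $G_t$ increases with the coefficient of $\zeta$. We truncate $\zeta$ and compensate for the error by two rare values, one very large and one very small. The small value also dominates the gradient far from the starting point. After the feature is rescaled, the gradient points almost exactly along the new coordinate throughout a wide cone, which the run cannot leave.

*Proof* Put $s(x)=\lambda_0\cdot x$ and $\Gamma=4\max_x e^{|s(x)|}$, and let $X>0$ bound $|x|$. For all real $v$,

$$\Gamma^{-1}e^{-|v|}\le\sigma'(s(x)+v)\le\Gamma e^{-|v|}.\tag{7}$$

We first construct an unscaled feature $\xi_0$, with coefficient $c$.

*Step 1: truncation.* Choose $x_0$ with $\eta(x_0)>\max I$. Put $\omega(x)=1-2\nu\mathbb 1\{x=x_0\}$, where $0<\nu\le\varepsilon/10$ is so small that $\mathbb E[\omega(\eta-t)(h-q)]\ge0$ on $I$. By (5), $\mathbb E[\omega(\eta-t)\sigma(s+c\zeta)]$ is nondecreasing in $c$. For $c>0$, (7) permits differentiation under the expectation, and hence

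$$J(c):=\mathbb E[\omega(\eta-t)\,\zeta\,\sigma'(s+c\zeta)]\ge0.$$

For $T>1$, let $\zeta_T$ be $\zeta$ with its absolute value clipped to $[1/T,T]$, and define $J_T$ with $\zeta_T$ in place of $\zeta$. Put

$$m_T(c)=Te^{-cT}+T^{-1}e^{-c/(2T)}.$$

We claim that $J_T(c)\ge-o(1)\,m_T(c)$ as $T\to\infty$, uniformly in $c\ge0$ and $t\in I$. There are three cases.

- Let $c\le1/T$. Then $|J_T|\le\mathbb E|\zeta_T|=o(T)$ by bounded convergence, while $m_T\ge T/e$.
- Let $1/T\le c\le T$. The function $ve^{-cv}$ decreases for $v\ge T$, and $1/T\le2m_T$. Therefore
$$|J_T-J|\le\big(2\Gamma\,\mathbb P(|\zeta|>T)+4\,\mathbb P(|\zeta|<1/T)\big)m_T.$$
- Let $c\ge T$. Since $|\zeta_T|\ge1/T$,
$$|J_T|\le\Gamma T^{-1}e^{-c/(2T)}\,\mathbb E\big[T|\zeta_T|e^{-T|\zeta_T|/2}\big],$$
and the expectation tends to zero by bounded convergence.

This proves the claim. Write $\tau=1/(2T)$. For $x\ne x_0$ let $\xi_0=\zeta_T$. For $x=x_0$ let $\xi_0$ equal $\zeta_T$, $T$ or $\tau$ with probabilities $1-2\nu$, $\nu$ and $\nu$. Put

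$$\gamma=\nu\,\mathbb P(x=x_0)\,(\eta(x_0)-\max I)>0.$$

By (7), the two added values contribute at least $\gamma m_T/(2\Gamma)$ to $\partial_cG_t$. We can thus fix $T$ so large that $\mathbb P(\zeta_T\ne\zeta\mid x)\le\varepsilon/5$ for all $x$, and

$$\partial_cG_t(\lambda_0,c)>0\qquad(c\ge0,\ t\in I).\tag{8}$$

*Step 2: large coefficients.* Consider the region

$$c\ge c_0,\qquad X|\lambda-\lambda_0|\le c\tau/4.\tag{9}$$

At the point $(x_0,\tau)$, the value $\psi$ of $\sigma'$ is at least $\Gamma^{-1}e^{-5c\tau/4}$. All other points have $2\tau\le|\xi_0|\le T$, so at those points

$$\sigma'\le\Gamma e^{-7c\tau/4}\le\Gamma^2e^{-c\tau/2}\psi.$$

Choose $c_0$ with $\Gamma^2e^{-c_0\tau/2}\le\gamma\tau/(4T)$. Then on (9)

$$\partial_cG_t\ge\gamma\tau\psi/2-\gamma\tau\psi/4=\gamma\tau\psi/4,\qquad|\nabla_\lambda G_t|\le X\psi.\tag{10}$$

We have used only the range of $\xi_0$ and the fact that, at $(x_0,\tau)$, the probability times $\eta-t$ is at least $\gamma/2$. So (10) survives the perturbations below. Enlarge $c_0$ so that on (9) every model probability is within $\varepsilon/5$ of $\mathbb 1\{\xi_0>0\}$.

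*Step 3: bounded coefficients.* Round $\zeta_T$ to finitely many values, preserving its sign and range, and perturb the conditional probabilities to rational ones. If this is done finely enough, (8) persists on the compact set $[0,c_0]\times I$. The conditional means of $\sigma(s+c\xi_0)$ then change by at most $\varepsilon/5$, uniformly in $c\ge0$, because $|cv\,\sigma'(s+cv)|\le\Gamma$. They are thus within $3\varepsilon/5$ of (5). Letting $c\to\infty$ gives the assertion about the sign of the feature.

The derivative $\partial_cG_t$ is continuous in $c$, in $t$, in the probabilities and in the numbers $\lambda\cdot x-s(x)$. Hence there is $r_0\in(0,c_0]$ such that it has a positive lower bound on

$$|\lambda-\lambda_0|\le r_0,\qquad-r_0\le c\le c_0,\tag{11}$$

for all $t\in I$ and all sufficiently close distributions. We also require $r_0(X+T)\le\varepsilon/5$.

For small $\kappa>0$, the cone

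$$\Omega=\{(\lambda,c):|\lambda-\lambda_0|\le\kappa(c+r_0)\}$$

is covered by (9) and (11). It contains $(\lambda_0,0)$ in its interior. Since always $|\nabla_\lambda G_t|\le X$, there is a constant $K\ge X/\tau$ such that

$$\partial_cG_t>0,\qquad|\nabla_\lambda G_t|\le K\,\partial_cG_t\qquad\text{on }\Omega,\text{ for all } t\in I.\tag{12}$$

Moreover, the model probabilities at $(\lambda,c)\in\Omega$ are within $\varepsilon/5$ of those at $(\lambda_0,\max(c,0))$. So the conclusion of (a) holds at every point of $\Omega$.

*Step 4: rescaling.* Let $\xi=M\xi_0$, so that $\theta=(\lambda,c/M)$. Let $e_\xi$ be the last unit vector. By (12), on $\Omega$ the gradient in the new coordinates makes an angle of at most $K/M$ with $e_\xi$. If $K/M\le\delta/2$, every vector $d$ with $d\cdot g\ge\delta|d||g|$ for such a gradient $g$ lies in the convex cone

$$\mathcal K=\{d:d\cdot e_\xi\ge\delta|d|/2\}.$$

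If also $\kappa M\delta/2\ge1$, then $\Omega+\mathcal K\subset\Omega$ in the new coordinates. By induction, every run from any $\theta_0\in\Omega$ stays in $\theta_0+\mathcal K\subset\Omega$. This proves (a).

If $|\theta_n-\theta_0|\ge\varepsilon$, the corresponding $c$ is at least $M\delta\varepsilon/2-r_0$. For large $M$ this exceeds $c_0$, and (b) follows.

In (c) the last coordinate is increasing. If it were bounded, the run would stay in a compact part of $\Omega$, where $\partial_cG_t$ has a positive lower bound. This contradicts $\sum\alpha_n=\infty$. □

The construction depends on $\lambda_0$ and on the vectors $x$ only through the scores $s(x)$ and the bound $X$. We will use this in Sect. 6.

For Algorithm 1 itself, it suffices that the destination improves the objective.

**Corollary 1** *Take any data set, any $\lambda_0$, any classifier $h$ with $F(h)>F(q_{\lambda_0})$, and $\varepsilon>0$. There is a redundant feature $\xi$ with $|\mathbb P(\xi>0\mid x)-h(x)|\le\varepsilon$ for all $x$ such that Algorithm 1, started at $(\lambda_0,0)$ with any learning rates of infinite sum, eventually classifies by the sign of $\xi$.*

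*Proof* Put $q=q_{\lambda_0}$. For $F(q)\le f\le F(h)$, identity (1) gives

$$\mathbb E[(\eta-\beta f)(h-q)]=(F(h)-f)Z(h)+(f-F(q))Z(q)>0.$$

It also gives $\mathbb E[(\eta-\beta F(h))h]>0$, so $\max\eta>\beta F(h)$. Hence (6) holds on a closed neighborhood $I$ of $[\beta F(q),\beta F(h)]$. Apply Proposition 2 with $\delta=1$ and a sufficiently small accuracy parameter. By (a) and induction, all $t_n$ lie in $I$. Now use (b) and (c). □

## 5 The worst case

We first establish what the algorithm does guarantee. Pairing the gradient with a direction that orders the rewards correctly, as we do below, follows Lin et al. (2025).

**Proposition 3** *On a well specified data set, run Algorithm 1 from any $\lambda_0$ with a sufficiently small constant learning rate. Then $F(q_{\lambda_n})$ and $F(h_{\lambda_n})$ converge to a common limit, which is at least $F(q_{\lambda_0})$.*

*Proof* The function $\lambda\mapsto F(q_\lambda)$ has a bounded Hessian, and its gradient at $\lambda_n$ is $\nabla G_{t_n}(\lambda_n)/Z(q_{\lambda_n})$. As long as $t_n\ge t_0$, (4) is gradient ascent on it with a step size between $\alpha(1-\beta)\pi$ and $\alpha/t_0$. For small $\alpha$, each step therefore increases the objective by at least a fixed multiple of the squared gradient. So $F(q_{\lambda_n})$ increases to a limit $f_\infty$, and $\nabla G_t(\lambda_n)\to0$ for $t=\beta f_\infty$.

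Since the data are well specified, there is a vector $v$ with $v\cdot x=\operatorname{logit}\eta(x)-\operatorname{logit}t$. In

$$v\cdot\nabla G_t(\lambda_n)=\mathbb E\big[(\eta-t)(\operatorname{logit}\eta-\operatorname{logit}t)\,\sigma'(\lambda_n\cdot x)\big]$$

all terms are nonnegative. Thus $|\lambda_n\cdot x|\to\infty$ wherever $\eta(x)\ne t$, and $\mathbb E[(\eta-t)(h_{\lambda_n}-q_{\lambda_n})]\to0$. By (1), $F(h_{\lambda_n})\to f_\infty$. □

For $0<f<1$ define

$$\varphi_\beta(f)=\min\{PR:\ 0<P,R\le1,\ \ \beta/P+(1-\beta)/R=1/f\}.$$

In the variables $1/P$ and $1/R$ this amounts to maximizing a product on a segment. With $\bar\beta=\max(\beta,1-\beta)$ we get

$$\varphi_\beta(f)=\begin{cases}4\beta(1-\beta)f^2&\text{if }2\bar\beta f\le1,\\[1mm]\dfrac{(1-\bar\beta)f}{1-\bar\beta f}&\text{otherwise.}\end{cases}$$

In particular $\varphi_{1/2}(f)=f^2$, which is the case of the usual $F_1$ measure. The following is our main result.

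**Proposition 4** *Let $0<f<1$.*

*(a) On every well specified data set with $F^*=f$, Algorithm 1 started at $\lambda^*$ with a sufficiently small constant learning rate reaches a limiting true $F_\beta$ measure of at least $\varphi_\beta(f)$.*

*(b) For all $\varepsilon,\delta\in(0,1]$ there is a well specified data set with two features and an intercept, and with $F^*=f$, on which every $(\delta,[0,\beta])$-run from the true parameters satisfies*

$$F(q_{\theta_n})\le\varphi_\beta(f)+\varepsilon\quad\text{for all }n,$$

$$F(h_{\theta_n})\le\varphi_\beta(f)+\varepsilon\quad\text{whenever }|\theta_n-\theta_0|\ge\varepsilon.$$

*For Algorithm 1 with $\sum\alpha_n=\infty$, the last condition holds for all large $n$.*

*(c) Suppose the run is computed from an i.i.d. sample of the distribution in (b), and starts at the maximum likelihood estimate. Then the conclusions of (b) hold for the population $F_\beta$ measures, with probability tending to one as the sample grows.*

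*Proof* (a) Let $h$ be an optimal deterministic classifier, with precision $P$ and recall $R$. By the Cauchy–Schwarz inequality,

$$F(\eta)=\frac{\mathbb E\eta^2}{\pi}\ge\frac{(\mathbb E[\eta h])^2}{\pi\,\mathbb Eh}=PR\ge\varphi_\beta(f).$$

Now apply Proposition 3.

(b) Choose $P,R\in(0,1)$ with $\beta/P+(1-\beta)/R=1/f$ and $PR<\varphi_\beta(f)+\varepsilon/2$. Note that $\beta f<P$. Fix $\eta_0\in(\max(\beta,P),1)$. For small $a>0$ take three points $x=(1,z)$ with $z=\operatorname{logit}\eta$, as follows.

| $\eta$ | probability proportional to |
|---|---|
| $a$ | $(1-R)/a$ |
| $(P-a\eta_0)/(1-a)$ | $(1-a)R/P$ |
| $\eta_0$ | $aR/P$ |

Accepting the last two points gives precision $P$ and recall $R$. For small $a$ these are exactly the points with $\eta>\beta f$. By (1) and (2), $F^*=f$.

Let $h$ equal $\eta$ at the first two points and 1 at the third. Then (6) holds with $q=\eta$ and $I=[0,\beta]$. For both $g=\eta$ and $g=h$, as $a\to0$,

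$$\mathbb Eg/\pi\to1,\qquad\mathbb E[\eta g]/\pi\to PR.$$

So we can fix $a$ such that $F<\varphi_\beta(f)+\varepsilon/2$ on the whole segment from $\eta$ to $h$. Proposition 2, with a sufficiently small accuracy parameter, gives the assertion.

(c) The extended points span $\mathbb R^3$, and each carries both labels. Hence the maximum likelihood estimate is consistent. The empirical distribution converges as well, so the last sentence of Proposition 2 applies. □

For rational $\beta$ and $f$ all probabilities can be taken rational, and the example is then literally a training set. For $\beta=1/2$ and $f>1/2$ we may take $P=R=f$. The initial classifier $h_{\theta_0}$ is then already optimal, without any adjustment of the threshold.

The same argument shows that the Cover–Hart bound is the exact worst case of training on expected accuracy.

**Corollary 2** *Consider gradient ascent on expected accuracy, started at the true parameters with a sufficiently small constant learning rate. Over well specified data sets with Bayes error $\mathcal E\in(0,1/2)$, the supremum of the limiting error of $h_{\lambda_n}$ is $2\mathcal E(1-\mathcal E)$.*

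*Proof* The expected accuracy is $1-\pi+2G_{1/2}$. The initial expected error is $2\mathbb E[\eta(1-\eta)]$, which is at most $2\mathcal E(1-\mathcal E)$ by Jensen's inequality applied to $\min(\eta,1-\eta)$. The proof of Proposition 3, with $t=1/2$ fixed, gives the upper bound.

For the lower bound take two points with $\eta=\mathcal E$ and $\eta=1-\mathcal E$. Obtain $h$ by raising $\eta$ slightly at the second point, and apply Proposition 2 with $I=\{1/2\}$. The proof of its part (c) applies unchanged to a fixed threshold. □

## 6 Whitened features

Step 4 used a feature of large scale, which whitening would normalize. The $F$ measure, however, ignores true negatives. We can use these to prescribe the covariance.

**Proposition 5** *For $0<f<1$ and $\varepsilon>0$ there is a well specified data set with $|F^*-f|\le\varepsilon$, whose two nonconstant features have mean zero and identity covariance, with the following property. Algorithm 1, started at the true parameters with any learning rates satisfying $\alpha_n\le1$ and $\sum\alpha_n=\infty$, has $F(h_{\theta_n})\le\varphi_\beta(f)+\varepsilon$ for all large $n$.*

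*Proof* *The data.* Write $\varphi=\varphi_\beta(f)$. Take the example of Proposition 4(b) with $\delta=1$ and $a<\beta\varphi/4$. By taking the accuracy parameter of Proposition 2 small, we may assume that $F(\mathbb 1\{\xi>0\})$, and $F(q_\theta)$ on $\Omega$, exceed $3\varphi/4$.

Put $\bar z=\max|z|$, and replace the feature $z$ by $x_1=2+z/Q$, where $Q\ge30\bar z$. The true score becomes $Q(x_1-2)$. We may take $X=4$, so the construction of $\xi$ is independent of $Q$. Choose $M$ large enough that $b=M\tau\ge3$.

Add a point of small probability with $\eta=a$ and $\xi=-b$. We call all points so far *old*, and the two with $\xi=\pm b$ *guards*. The other old points have $|\xi|\ge2b$.

Give the old points total probability $p$, and add four equally likely *background* points. For small $p$, independently of $Q$, an affine image of the four points $(\pm1,\pm1)$, moving each by at most $1/2$, makes the overall mean zero and the covariance the identity. The background labels follow the true model, so $\eta\le e^{-Q/2}$ there. If the new guard is light enough and $Q$ is large, then $|F^*-f|\le\varepsilon$.

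Let $\bar h$ accept exactly the old points with $\xi>0$. Then $\varphi/2<F(\bar h)\le\varphi+\varepsilon$. Put $\bar t=\beta F(\bar h)>2a$. For a point $i$ of probability $\mu_i$, let $w_i=\pm(1,x_1,\xi)$, with the plus sign if $\bar h$ accepts it, and call $\theta\cdot w_i$ its margin. We show that eventually all margins are positive.

We will choose a large number $\Lambda$, and then $Q$. Constants in $O(\cdot)$ depend on neither.

*The initial phase.* Consider the part of $\theta_0+\mathcal K$ within a fixed distance of $\theta_0$. As $Q\to\infty$, the contributions of the background to the objective and to the gradient vanish uniformly on this set. Thus the threshold exceeds $2a$ there, and the steps have length $O(1)$.

The new guard contributes a positive multiple of $(-1,-x_1,b)$ to the gradient. This vector is also within the angle $K/M\le1/2$ of $e_\xi$, whereas $\mathcal K$ has half-angle $60^\circ$. For large $Q$, the full gradient therefore lies in $\mathcal K$, and its last coordinate has a positive lower bound on this set.

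On (9) both guards have margin at least $3c\tau/4-\bar z$. Consequently, given $\Lambda$, for all large $Q$ the run reaches a point $\theta'$ with $|\theta'-\theta_0|\le Q$ at which the guards and the background points have margins at least $\Lambda$.

*The final phase.* Summing over these six points, define

$$L(\theta)=\sum_i\mu_i|\eta_i-\bar t|\,e^{-\theta\cdot w_i}.$$

The coefficients are bounded away from zero, and at each of the six points the sign of $\eta_i-\bar t$ is the sign used in $w_i$. The vector $(-2,0,1)$ has inner product at least $1/2$ with each of these $w_i$, so $|\nabla L|\ge L/5$. We claim that from $\theta'$ onwards

$$L(\theta)\le e^{-\Lambda-\rho/10},\qquad\rho=|\theta-\theta'|.\tag{13}$$

This holds at $\theta'$. Suppose it holds at an iterate $\theta$. Then the six margins are at least $\Lambda+\rho/10-O(1)$.

The score of an old point is a common constant, plus $v\xi$, where $v$ is the last coordinate of $\theta$, plus a term of absolute value at most $Y=\bar z(2+\rho/Q)$. Adding the margins of the two guards gives

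$$vb\ge\Lambda+\rho/10-Y-O(1)>0.$$

The margin of any other old point therefore exceeds that of the guard of the same sign by at least

$$vb-2Y\ge\Lambda-O(1).$$

Here we used $Q\ge30\bar z$. So all margins are at least $\Lambda-O(1)$, the current threshold is $t=\bar t+O(e^{-\Lambda})$, and

$$\nabla G_t=-\nabla L+O(e^{-\Lambda})L.$$

The next step $d$ thus has length $O(e^{-\Lambda})$ and makes an angle $O(e^{-\Lambda})$ with $-\nabla L$. The Hessian of $\log L$ is bounded. For large $\Lambda$, the step consequently decreases $\log L$ by at least $|d|/10$, which preserves (13). All margins remain positive, and $h_{\theta_n}=\bar h$ from $\theta'$ onwards. □

## 7 Exact refits

A *refit* maximizes (3) exactly. On well specified data the maximizer can be found separately at each $x$. Starting from $q_n$ with threshold $t_n$, it is

$$\operatorname{logit}q_{n+1}=\operatorname{logit}q_n+\operatorname{logit}\eta-\operatorname{logit}t_n,\tag{14}$$

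and this function belongs to the model. Starting from $q_0=\eta$, refits never use a redundant feature. We can now quantify the burn-in phase suggested by Dimitroff et al., in the case where its inner problems are solved exactly.

**Proposition 6** *Let $0<f<1$ and $C_\beta=\max\{1/\beta,\ \beta/(1-\beta)^2\}$.*

*(a) On every well specified data set with $F^*=f$, refits from $q_0=\eta$ with $t_n=\beta F(q_n)$ satisfy*

$$F(q_r)\ge f-\frac{C_\beta(1-f)}{r+1}.$$

*If Algorithm 1 continues from there with a sufficiently small constant learning rate, its limiting true $F_\beta$ measure satisfies the same bound.*

*(b) There is $c(\beta,f)>0$ with the following property. Fix $r\ge0$ and $\delta\in(0,1]$, and let the thresholds of the $r$ refits either be as in (a) or be prescribed in $(0,1)$. There is a well specified data set with two features and an intercept, and with $F^*=f$, on which every $(\delta,[0,\beta])$-run following these refits from the true model has expected $F_\beta$ measure at most*

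$$f-\frac{c(\beta,f)}{r+1}.$$

*The true $F_\beta$ measure obeys the same bound at every iterate at distance at least 1 from the start of the run.*

*Proof* (a) By (14), $q_{n+1}-q_n$ has the sign of $\eta-t_n$. Hence (1) gives $F(q_{n+1})\ge F(q_n)$.

Put $t=\beta f\ge t_n$ and $h=\mathbb 1\{\eta>t\}$. Let $A,B,C,D$ be the probabilities of a true positive, a false negative, a false positive and a true negative under $h$. Define

$$U=(1-t)\eta h+t(1-\eta)(1-h),\qquad U_n=(1-t_n)\eta q_n+t_n(1-\eta)(1-q_n).$$

By (1), $\mathbb EU=tS$ and $\mathbb EU_n=t_nS$ with the same constant $S=1-\pi+\pi(1-\beta)/\beta$. By (14),

$$\frac{q_{n+1}}{q_n}=\frac{(1-t_n)\eta}{U_n},\qquad\frac{1-q_{n+1}}{1-q_n}=\frac{t_n(1-\eta)}{U_n}.$$

The nonnegative potential $\Phi_n=-\mathbb E\big[U\big(h\log q_n+(1-h)\log(1-q_n)\big)\big]$ therefore satisfies

$$\Phi_n-\Phi_{n+1}=\mathbb E\Big[U\log\frac U{U_n}\Big]+(1-t)A\log\frac{1-t_n}{1-t}+tD\log\frac{t_n}t.$$

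By the log-sum inequality, the first term is at least $((1-t)A+tD)\log(t/t_n)$. The second term is nonnegative. Thus

$$\Phi_n-\Phi_{n+1}\ge(1-t)A\log\frac t{t_n}\ge(1-t)A\,\frac{f-F(q_n)}f.$$

The inequality $v\log(1/v)\le1-v$ gives $\Phi_0\le(1-t)C+tB$. Also $\beta C+(1-\beta)B=A(1-f)/f$, by the definition of $F_\beta$. Since $t\le\beta$, we obtain

$$\sum_{n\ge0}\big(f-F(q_n)\big)\le\frac fA\Big(C+\frac\beta{1-\beta}B\Big)\le C_\beta(1-f).$$

The terms are nonincreasing, which proves the bound. The statement about the continuation is Proposition 3.

(b) Again put $t=\beta f$. Choose $\eta_0\in(\beta,1)$ so close to 1 that $u=\eta_0-t-(1-\beta)f\eta_0>0$. Set

$$\Delta_0=\min\Big\{(1-\beta)ft,\ \frac{t(1-t)}2,\ \frac{\eta_0-t}2\Big\},\qquad\Delta=\frac{\Delta_0}{r+1},\qquad w=\frac{2(1-\beta)ft-\Delta}{u}.$$

Then $0<w\le2/u$. Take three points $x=(1,\operatorname{logit}\eta)$ with $\eta=t-\Delta$, $t+\Delta$ and $\eta_0$, and with probabilities proportional to $1$, $1$ and $w$. The choice of $w$ gives (2), so $F^*=f$.

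On $[t-\Delta,t+\Delta]$ the derivative of the logit is at most $2/(t(1-t))$. By (14), $\operatorname{logit}q_r$ equals $(r+1)\operatorname{logit}\eta$ plus a constant. Its values at the first two points thus differ by at most 2, and the values of $q_r$ by at most $1/2$. With $h^*=\mathbb 1\{\eta>t\}$, identity (1) and $Z\le1$ give

$$f-F(q_r)\ge\mathbb E[(\eta-t)(h^*-q_r)]\ge\frac{\Delta}{2(w+2)}\ge\frac{2c(\beta,f)}{r+1},\qquad c(\beta,f)=\frac{\Delta_0}{8(1+1/u)}.$$

Obtain $h$ by raising $q_r$ slightly at the third point. Condition (6) holds with $q=q_r$ and $I=[0,\beta]$, so we may apply Proposition 2 with a sufficiently small accuracy parameter. By (14), the added feature changes neither the refits nor their thresholds. Its coefficient after the burn-in is zero, because the extended points span $\mathbb R^3$. The assertion follows from parts (a) and (b) of Proposition 2. □

For fixed $\beta$ and $f$, a burn-in of order $1/\varepsilon$ refits is therefore necessary and sufficient to guarantee a gap of $\varepsilon$ on all well specified data. For the $F_1$ measure the upper bound on the gap is $2(1-f)/(r+1)$, whatever the number and the scale of the features.

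## 8 Limits and merits of the adaptive weights

Propositions 4 and 6 concern the same weights and the same starting point. With exact refits the expected $F_\beta$ measure converges to the optimum at a rate that does not depend on the features. With gradient steps the gain can be arbitrarily small. In our examples the training only turns the initial stochastic classifier into a deterministic one with almost the same errors, and the redundant feature plays the role of the coin.

These are worst-case statements, and they do not contradict the experiments of Dimitroff et al. The redundant feature has a wide range of values, and it is independent of the label only conditionally on the other features. The examples of Propositions 4 and 5 have rare positives, and the whitened one has large true parameters.

The lower bounds do not cover regularized objectives, the class-wise version of the algorithm, or preconditioners with unbounded condition number. The guarantees in Propositions 3, 4(a) and 6(a) require a well specified model, whereas Proposition 2 and Corollary 1 do not.

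## 9 Conclusions and future work

Started from a correct maximum likelihood model, the instance-wise algorithm has the exact worst case $\varphi_\beta(f)$, which is $f^2$ for the $F_1$ measure. Targeting and a bounded number of small inner steps do not improve this bound. A burn-in of $r$ exact refits reduces the worst-case gap to order $1/r$, and no further.

Two questions remain open. One is the worst case when both the true parameters and the features have prescribed bounded norms. The other is how the guarantee for exact refits deteriorates when the model is only approximately correct.
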